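# A Short Proof and a Correction of the Optimality of Model Averaging for Partially Linear Functional Score Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Zhang and Zhang (2021) state that Mallows-type weights are asymptotically optimal for partially linear functional score models with estimated scores. We give a short proof of this property from two identities, one moment inequality and the triangle inequality. The hypotheses, however, need a correction. If their Condition (C7) is imposed almost surely at every sample size, no iid design satisfies it. If it is imposed only asymptotically, their Theorem 1 is false, as we show by a counterexample. We replace (C7) and the rate condition (C8), keep the other conditions and both conclusions, and prove the required perturbation bounds directly.

## 1 Introduction

Regression on a random curve usually begins by reducing the curve to a few functional principal component (FPC) scores. In the partially linear functional score (PLFS) model, the response depends linearly on scalar predictors and nonparametrically on transformed scores. Each choice of predictors and scores gives a candidate model, and model averaging combines the candidate fits with data-driven weights.

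Hansen (2007) chose the weights by a Mallows criterion [3]. Wan et al. (2010) proved asymptotic optimality over the whole simplex [11], building on Li (1987) [4], and Zhang and Wang (2019) treated partially linear models [15]. Other sufficient conditions and oracle inequalities appear in [1, 8, 9, 14]. In these works the criterion and the loss involve the same smoothers.

Liu et al. (2021) studied the PLFS model, where the criterion uses estimated scores and the loss uses the true ones [7]. They state optimality for known error variances (their Theorem 1) and for estimated variances (their Theorem 2). Our remarks concern that text. We have not had access to the conditions of the journal version [6] and make no claim about it.

The proof in [7] expands the criterion around the true-score smoothers and requires fourteen uniform bounds, four of which are referred to [11]. Ours differs in two ways. First, the estimated scores do not involve the responses, so the usual Mallows identity applies directly to the estimated smoothers. Second, we compare the square roots of the two losses, which takes one triangle inequality. No expansion is needed, and the perturbation of the smoothers enters only through its square. The reduction to pairs of candidates and the use of Whittle's inequality [13] come from [11].

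We do not prove the theorems under unchanged hypotheses, except in a vacuous sense. For Theorem 1 this is unavoidable: depending on how (C7) is read, it is either vacuous or false.

Section 2 gives the setting and the corrected theorems. Section 3 examines the old and new conditions and presents the counterexample. Section 4 discusses what remains open. Proofs are in the Appendix.

## 2 Methodology

### 2.1 Model and estimator

Let $(Y_i,Z_i,X_i)$, $i\le n$, be iid. The curve $X_i\in L^2(\mathcal T)$ has mean $\nu$ and covariance operator $\mathcal C$, with eigenpairs $(\lambda_l,\psi_l)$. Put $\zeta_{il}=\langle X_i-\nu,\psi_l\rangle$ and $\xi_{il}=\Phi(\lambda_l^{-1/2}\zeta_{il})$, where $\Phi:\mathbb R\to[0,1]$ has a bounded continuous derivative. The model is
$$Y_i=\mu_i+\varepsilon_i,\qquad \mu_i=Z_i^T\theta+f(\xi_i).$$
Given the predictors, $\varepsilon$ has mean zero and covariance $\Omega=\operatorname{diag}(\sigma_i^2)$. As in [7], the number of available predictors need not be bounded, and the candidates may depend on $n$.

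Candidate $m\le M$ uses an $n\times p_m$ regressor matrix $Z_{(m)}$, a vector $\xi_{(m),i}$ of $q_m$ scores, and a bandwidth $h_m$. With the product kernel $\mathcal K(x)=\prod_l k(x_l)$, set
$$x_{ij}=\frac{\xi_{(m),i}-\xi_{(m),j}}{h_m},\qquad W_{ij}=\mathcal K(x_{ij}),\qquad D_i=\sum_jW_{ij},\qquad K_m=(W_{ij}/D_i).$$
Let $\Pi_m$ be the orthogonal projection onto the column space of $(I-K_m)Z_{(m)}$. Speckman's estimator [10] of $\mu$ is $P_mY$, where
$$I-P_m=(I-\Pi_m)(I-K_m).\tag{1}$$

### 2.2 Weight choice criterion

For $\omega$ in the unit simplex of $\mathbb R^M$, put
$$P(\omega)=\sum_m\omega_mP_m,\qquad L_n(\omega)=\|P(\omega)Y-\mu\|^2,\qquad R_n(\omega)=\mathbb E_0L_n(\omega).$$
Here $\mathbb E_0$ conditions on all predictors and on the measurements of the curves. The measurement errors are independent of the $(Y_i,Z_i,X_i)$.

The measurements yield recovered curves $\tilde X_i$. Their accuracy is left unquantified in [7], and we take it to mean
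$$\sum_i\|\tilde X_i-X_i\|^2=O_p(1).\tag{2}$$
The sample mean $\hat\nu$ and covariance $\hat{\mathcal C}$ of the $\tilde X_i$ (with divisor $n$) give $\hat\lambda_l,\hat\psi_l,\hat\zeta_{il},\hat\xi_{il}$, with the sign convention $\langle\hat\psi_l,\psi_l\rangle\ge0$. Hats on $W,K_m,\Pi_m,P_m,P(\omega),L_n$ indicate that $\hat\xi$ replaces $\xi$.

The weight $\tilde\omega$ minimizes
$$\hat C_n(\omega)=\|Y-\hat P(\omega)Y\|^2+2\operatorname{tr}(\hat P(\omega)\Omega).$$
The feasible weight $\hat\omega$ minimizes the same expression with $\Omega$ replaced by $\hat\Omega$, the diagonal matrix of squared residuals of the largest candidate $M^*$.

### 2.3 Asymptotic optimality

Write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms of a matrix. Let $\eta_n=\inf_\omega R_n(\omega)$, $\tilde p=\max p_m$, $\tilde q=\max q_m$ and $h=\min h_m$. The risk of candidate $m$ is
$$r_m=\|(I-P_m)\mu\|^2+\operatorname{tr}(P_m^TP_m\Omega).$$
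Bounds involving $m$ are always uniform in $m$, and "wpa1" means with probability approaching one. The conditions of [7] are as follows.

- **(C1)** $\lambda_l\asymp l^{-\alpha}$ and $\lambda_l-\lambda_{l+1}\ge cl^{-1-\alpha}$, with $\alpha>1$.
- **(C2)** $\mathbb E\|X\|^4<\infty$, and $\mathbb E\zeta_j^2\zeta_l^2\le C\lambda_j\lambda_l$ for all $j,l$.
- **(C3)** $k$ is a symmetric, compactly supported, continuously differentiable density.
- **(C4)** The row and column sums of $K_m$ are uniformly $O(1)$, a.s.
- **(C5)** $\mathbb E_0\varepsilon_i^{4G}\le C$ for some integer $G\ge1$.
- **(C6)** $M\sum_mr_m^G=o_p(\eta_n^{2G})$.
- **(C7)** $\lambda_{\min}(K_m)\ge c_K>0$.
- **(C8)** $\tilde q=O(n^{1/(2+2\alpha)})$ and $n^{1/2}\tilde q=o_p(\eta_n)$. (The other two rates listed in [7] follow from these.)
- **(C9)** $\|\mu\|^2=O(n)$, a.s.

To replace (C7) and (C8), let $J$ be the largest index of a score in use, so that $J=\tilde q$ when the leading scores are used. Put
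$$B_n=1+\max_i\big(\|X_i\|+\sqrt n\,\|\tilde X_i-X_i\|\big),\qquad W'_{ij}=\sup_{\|x-x_{ij}\|_\infty\le1/J}\|\nabla\mathcal K(x)\|_1 .$$
Let $\kappa_n$ be the maximum of $J$ and of all row and column sums of the $M$ matrices $(W'_{ij}/D_i)$. These are the sums in (C4), formed with the derivative of the kernel.

- **(C7′)** (a) For some $c_0>0$, wpa1, $\|(I-K_m)Z_{(m)}\vartheta\|\ge c_0\|Z_{(m)}\vartheta\|$ for all $m$ and $\vartheta$. (b) $\|P_m\|_F^2=O_p(r_m)$.
- **(C8′)** $J=O(n^{1/(2+2\alpha)})$ and $\kappa_n^2B_n^2J^{2+3\alpha}h^{-2}=o_p(\eta_n)$.

Condition (C7′)(a) is an identifiability condition of the kind used in [10]: smoothing on the scores must not reproduce the scalar predictors. Part (b) holds whenever the $\sigma_i^2$ are bounded away from zero. Condition (C8′) accounts for the factor $1/h_m$ that arises on differentiating the kernel, which the expansion in [7, Lemma 2] omits.

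**Theorem 1.** *Under (C1)–(C6), (C7′), (C8′) and (C9),*
$$\frac{L_n(\tilde\omega)}{\inf_\omega L_n(\omega)}\to1\quad\text{in probability.}$$
*The same holds with $\hat L_n$ in place of $L_n$.*

Let $d_n=\max_m\|\hat P_m-P_m\|$. Conditions (C1)–(C3), (C7′)(a) and (C8′) enter the proof only through the bound
$$nd_n^2=o_p(\eta_n),\tag{3}$$
proved in Lemma 3. The argument of [7] needs the stronger bound $nd_n=o_p(\eta_n)$.

For unknown $\Omega$ we keep the three further conditions of [7]. The absolute value on the left of (C10) is used in the proof there as well.

- **(C10)** $\max_i|(\hat P_m)_{ii}|\le Cn^{-1}|\operatorname{tr}\hat P_m|$ for all $m$, wpa1.
- **(C11)** $\operatorname{tr}K_m=O(h^{-\tilde q})$.
- **(C12)** $\tilde p+h^{-\tilde q}=o_p(\eta_n)$.

**Theorem 2.** *If (C10)–(C12) also hold, both conclusions of Theorem 1 hold for $\hat\omega$.*

## 3 Study of the conditions

In (C7), $\lambda_{\min}$ may mean the smallest singular value or the smallest eigenvalue. The eigenvalues are real, because $K_m$ is diagonally similar to a symmetric matrix.

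**Proposition 1.** *Assume (C3)–(C5) and (C9).*

*(i) With either meaning, (C7) fails with positive probability for every $n\ge3$.*

*(ii) Suppose that (C7) holds wpa1. For the singular value meaning, suppose also that $k$ is maximal at $0$. Then (C11) and (C12) cannot both hold. Moreover, (C7′)(b) holds if $\mathbb E\varepsilon_1^2>0$.*

By (i), both theorems of [7] are vacuously true if (C7) is required almost surely at each $n$. By (ii), their Theorem 2 stays vacuous for the usual kernels when (C7) is only asymptotic. The corrected conditions, by contrast, hold in ordinary situations.

**Design 1.** Let $X$ be Gaussian, satisfy (C1), and be observed exactly. Let $\Phi$ be the standard Gaussian CDF, $f$ bounded, and $k$ a kernel satisfying (C3) with $k(0)>0$. Let $Z$ have finitely many iid bounded standardized components, and let $Z$, $X$ and $\varepsilon\sim N(0,1)$ be independent. Fix a list of candidates with $q_m\ge1$, all omitting one regressor $z$ whose coefficient $\theta_z$ is nonzero. Take $h_m=n^{-1/(4+\tilde q)}$.

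The scores are uniform on a cube, so Chernoff's bound gives $D_i\asymp nh^{q_m}$ and $\sum_jW'_{ij}=O(nh^{q_m})$, uniformly in $i$, a.s. This yields (C4), (C11), $\kappa_n=O(1)$ and $\|K_m\|_F^2=o(n)$. Hence $\|K_mZ_{(m)}\|_F^2=o_p(n)$, which gives (C7′)(a).

Since $z^T(I-P_m)\mu=\theta_zn+o_p(n)$, the risk $\eta_n$ has exact order $n$. With $B_n^2=O_p(\log n)$, this gives (C6), (C8′) and (C12). Finally, (C10) holds because $(\hat K_m)_{ii}\asymp(nh^{q_m})^{-1}$ wpa1, while the diagonal of $\hat\Pi_m(I-\hat K_m)$ is uniformly $O_p(1/n)$. Here (C8′) asks only that $\eta_n$ dominate $h^{-2}\log n\le n^{2/5}\log n$, which is less than (C8) asks.

The next design refutes Theorem 1 of [7] when (C7) is read asymptotically.

**Design 2.** Let $X=\sum_l l^{-2}s_l\psi_l$ be observed exactly, with independent $s_l$. The variable $s_1$ equals $3$ with probability $1/10$ and $-1/3$ otherwise. For $l\ge2$, $s_l=\pm1$ with equal probability. Let $\Phi$ be the $N(2,1)$ CDF and let $k(x)\propto(1-x^2)_+^2$. Put
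$$h=\Phi(3)-\Phi(-1/3),\qquad \rho=\frac{k(\{\Phi(1)-\Phi(-1)\}/h)}{k(0)}\approx0.930,\qquad\beta=\frac{1+\rho}2\approx0.965,$$
and let $q$ be the least integer with $n\beta^{q-1}\le1/4$.

Let $V_1,V_2,\varepsilon$ be independent $N(0,1)$ variables, independent of $X$. Put $Y=V_1+V_2+\varepsilon$ and $S=1\{s_1=3\}$. The scalar predictors are $V_1,V_2,S+t_1V_1,S+t_2V_1,\dots$, for constants $t_n>0$. At sample size $n$ there are two candidates, both using the first $q$ scores and bandwidth $h$. The first has regressor $S+t_nV_1$ and the second has regressor $V_2$.

**Proposition 2.** *Design 2 satisfies (C1)–(C9), with (C7) holding in both meanings for all large $n$, a.s. It also satisfies (C7′)(b) and (C8′). For suitable constants $t_n$,*
$$\liminf_{n\to\infty}\ \mathbb P\left\{\frac{L_n(\tilde\omega)}{\inf_\omega L_n(\omega)}>1+10^{-4}\right\}\ge\frac12 .$$

Thus (C7′)(a) cannot be dropped from Theorem 1. The step of [7] that fails here is the comparison of projections in its Lemma 3. Invertibility of $K_m$ does not make the column space of $(I-K_m)Z_{(m)}$ stable.

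## 4 Conclusion and discussion

Mallows-type weights are optimal for the PLFS model under the corrected conditions, whether the loss is computed from true or estimated scores. Score estimation affects the argument for Theorem 1 only through (3).

Condition (C8′) is not implied by (C8) in general, and we do not claim that it is sharp. We have also not decided the original Theorem 2 in the one case left by Proposition 1, namely an asymptotic singular value bound with a kernel that is not maximal at zero.

## A Appendix

### A.1 Some lemmas

We use Schur's bound: if all absolute row and column sums of $A$ are at most $\gamma$, then $\|A\|\le\gamma$. With (1), (C4), (C5) and (C9), it gives
$$\|K_m\|+\|P_m\|=O_p(1),\qquad\|Y\|^2=O_p(n),\qquad\eta_n\le r_m=O_p(n).\tag{4}$$
The three lemmas assume (C1)–(C5), (C8′) and (C9).

**Lemma 1.** $\delta_n:=\max_{i\le n,\,l\le J}|\hat\xi_{il}-\xi_{il}|=O_p(n^{-1/2}B_nJ^{1+3\alpha/2})$.

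*Proof.* We have $\|\hat\nu-\nu\|+\|\hat{\mathcal C}-\mathcal C\|=O_p(n^{-1/2})$. For exact curves this is Chebyshev's inequality with $\mathbb E\|X\|^4<\infty$, and (2) with Cauchy–Schwarz extends it to the $\tilde X_i$. The classical perturbation inequalities [2, Lemmas 4.2 and 4.3] state that
$$|\hat\lambda_l-\lambda_l|\le\|\hat{\mathcal C}-\mathcal C\|,\qquad\|\hat\psi_l-\psi_l\|\le\frac{2\sqrt2\,\|\hat{\mathcal C}-\mathcal C\|}{\min_{j\ne l}|\lambda_j-\lambda_l|}.$$
Since $J^\alpha=o(\sqrt n)$, wpa1 we have $\hat\lambda_l\ge\lambda_l/2$ for all $l\le J$. Uniformly in $i$ and $l\le J$, it follows that $|\hat\lambda_l^{-1/2}-\lambda_l^{-1/2}|=O_p(n^{-1/2}J^{3\alpha/2})$ and
$$|\hat\zeta_{il}-\zeta_{il}|\le\|\tilde X_i-X_i\|+\|\hat\nu-\nu\|+\|X_i-\nu\|\,\|\hat\psi_l-\psi_l\|=O_p(n^{-1/2}B_nJ^{1+\alpha}).$$
Now use $|\zeta_{il}|\le CB_n$, $\hat\lambda_l^{-1/2}\le CJ^{\alpha/2}$ and the boundedness of $\Phi'$. ∎

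**Lemma 2.** *Let $\Delta_n=\max_m\|\hat K_m-K_m\|$. Then $n\Delta_n^2=o_p(\eta_n)$ and $\Delta_n=o_p(1)$. Also, wpa1, $\operatorname{tr}\hat K_m\le2\operatorname{tr}K_m$ for all $m$.*

*Proof.* Put $\gamma_n=2\kappa_n\delta_n/h$. Lemma 1 and (C8′) give $n\gamma_n^2=o_p(\eta_n)$, so $\gamma_n=o_p(1)$ by (4).

Suppose $\gamma_n\le1/2$. Estimating the scores moves each coordinate of $x_{ij}$ by at most $2\delta_n/h\le1/J$, so $|\hat W_{ij}-W_{ij}|\le2\delta_nW'_{ij}/h$. The matrix $F=((\hat W_{ij}-W_{ij})/D_i)$ therefore has absolute row and column sums at most $\gamma_n$, and its diagonal is zero. If $\Lambda$ is the diagonal matrix of its row sums, then
$$\hat K_m=(I+\Lambda)^{-1}(K_m+F).$$
Hence $\|\hat K_m-K_m\|\le2\gamma_n(1+\|K_m\|)$ and $(\hat K_m)_{ii}\le2(K_m)_{ii}$. ∎

**Lemma 3.** *If (C7′)(a) also holds, then (3) holds.*

*Proof.* We use a standard perturbation argument for projections, as in [12]. Work on the event where (C7′)(a) holds and $t=\Delta_n/c_0\le1/2$. The vectors $y=(I-K_m)Z_{(m)}\vartheta$ and $\hat y=(I-\hat K_m)Z_{(m)}\vartheta$ satisfy $\|y-\hat y\|\le t\|y\|\le2t\|\hat y\|$. So $\|(I-\hat\Pi_m)\Pi_m\|\le t$ and $\|(I-\Pi_m)\hat\Pi_m\|\le2t$, and
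$$\|\Pi_m-\hat\Pi_m\|=\|(I-\hat\Pi_m)\Pi_m-\hat\Pi_m(I-\Pi_m)\|\le3t.$$
By (1), $\|\hat P_m-P_m\|\le\Delta_n+3t\|I-K_m\|=O_p(\Delta_n)$. Apply Lemma 2. ∎

### A.2 Proof of Theorem 1

We prove both conclusions for any weight $\omega^\dagger$ such that
$$\hat C_n(\omega^\dagger)\le\inf_\omega\hat C_n(\omega)+o_p(\eta_n).\tag{5}$$
Put $u_m=P_mY-\mu$ and
$$T_m=\varepsilon^T(\hat P_mY-\mu)-\operatorname{tr}(\hat P_m\Omega),\qquad U_{ml}=u_m^Tu_l-\mathbb E_0u_m^Tu_l .$$
Since the weights sum to one,
$$\hat C_n(\omega)=\|\varepsilon\|^2+\hat L_n(\omega)-2\sum_m\omega_mT_m,\qquad L_n(\omega)=R_n(\omega)+\sum_{m,l}\omega_m\omega_lU_{ml}.\tag{6}$$

Each $T_m$ and $U_{ml}$ has the form $Q=b^T\varepsilon+\varepsilon^TA\varepsilon-\operatorname{tr}(A\Omega)$, with $b$ and $A$ nonrandom under $\mathbb E_0$. For independent centered $\varepsilon_i$ with bounded moments of order $4G$, Whittle's inequality [13, Theorem 2] states that
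$$\mathbb E_0|Q|^{2G}\le C\,v(Q)^G,\qquad v(Q)=\|b\|^2+\|A\|_F^2,$$
where $C$ depends only on $G$ and the moment bound.

Let $a_m=(P_m-I)\mu$, so that $\|a_m\|^2+\|P_m\|_F^2=O_p(r_m)$ by (C7′)(b). For $U_{ml}$ we have $b=P_l^Ta_m+P_m^Ta_l$ and $A=P_m^TP_l$, so $v(U_{ml})=O_p(r_m+r_l)$ by (4). For $T_m$ we have $b=(\hat P_m-I)\mu$ and $A=\hat P_m$, so (3) gives
$$v(T_m)\le2\|a_m\|^2+2\|P_m\|_F^2+2d_n^2(\|\mu\|^2+n)=O_p(r_m).$$
Summing over these $M+M^2$ variables, the conditional Markov inequality and (C6) give
$$\max_Q|Q|^{2G}=O_p\Big(M\sum_mr_m^G\Big)=o_p(\eta_n^{2G}).$$

Both sums in (6) are convex combinations, so they are $o_p(\eta_n)$ uniformly in $\omega$. With (5), this yields
$$\inf_\omega L_n(\omega)=\eta_n\{1+o_p(1)\},\qquad\hat L_n(\omega^\dagger)=\inf_\omega\hat L_n(\omega)+o_p(\eta_n).$$
Finally, by the triangle inequality, (3) and (4),
$$\sup_\omega\big|\hat L_n(\omega)^{1/2}-L_n(\omega)^{1/2}\big|\le d_n\|Y\|=o_p(\eta_n^{1/2}).$$
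It follows in turn that $\inf\hat L_n$, $\hat L_n(\omega^\dagger)$ and $L_n(\omega^\dagger)$ all equal $\eta_n\{1+o_p(1)\}$. ∎

### A.3 Proof of Theorem 2

As in [5, 7], only the diagonal of $\hat P_m$ matters. The matrix $\hat P_m-\hat K_m=\hat\Pi_m(I-\hat K_m)$ has rank at most $\tilde p$ and norm $O_p(1)$. By Lemma 2, (C11) and (C12), $|\operatorname{tr}\hat P_m|=o_p(\eta_n)$. Also $\operatorname{tr}\hat\Omega=\|(I-\hat P_{M^*})Y\|^2=O_p(n)$. By (C10), wpa1,
$$|\operatorname{tr}\{\hat P_m(\hat\Omega-\Omega)\}|\le Cn^{-1}|\operatorname{tr}\hat P_m|\,(\operatorname{tr}\hat\Omega+\operatorname{tr}\Omega)=o_p(\eta_n).$$
The two criteria thus differ by $o_p(\eta_n)$ uniformly in $\omega$, so $\hat\omega$ satisfies (5). ∎

### A.4 Proof of Proposition 1

(i) Since $K_m$ is defined, the support of $\xi_{(m),1}$ contains points $x,y$, possibly equal, with positive kernel weight between them. At the configuration $(x,y,\dots,y)$, all $D_i$ are positive and $K_m$ has two equal rows. By continuity, (C7) fails on a neighborhood of this configuration, which has positive probability.

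(ii) First, (C7) bounds every $(K_m)_{ii}$ below. For eigenvalues, diagonal similarity to a symmetric matrix gives $(K_m)_{ii}\ge c_K$. For singular values, $(K_m)_{ii}\ge\sum_j(K_m)_{ij}^2\ge c_K^2$, because the diagonal entry is the largest in its row. Conditions (C11) and (C12) would then give $n=o_p(\eta_n)$, contradicting (4).

Next, for the unit vector $e_i$, the decomposition $P_me_i=\Pi_me_i+(I-\Pi_m)K_me_i$ is orthogonal. Hence
$$(K_m)_{ii}=(\Pi_me_i)^TK_me_i+e_i^T(I-\Pi_m)K_me_i\le(1+\|K_m\|)\|P_me_i\|.$$
Since $r_m\ge\sum_i\sigma_i^2\|P_me_i\|^2$, the law of large numbers gives $n=O_p(r_m)$. As $\|P_m\|_F^2=O_p(n)$, (C7′)(b) follows. ∎

### A.5 Proof of Proposition 2

Conditions (C1)–(C3), (C5), (C7′)(b) and (C9) are immediate. Below, $S,V_1,V_2$ denote the sample vectors. Write $K$ for the common smoother, and put $A=I-K$, $\hat A=I-\hat K$ and $\tau=\|A\|_F^2$. Rescale $k$ so that $k(0)=1$, which changes no smoother.

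*Step 1: the remaining conditions.* Let $H_{ij}$ count the indices $2\le l\le q$ with $s_{il}\ne s_{jl}$. Since $k(\pm1)=0$,
$$W_{ij}=1\{S_i=S_j\}\rho^{H_{ij}},\qquad\text{so that}\qquad AS=0.$$
We have $0.24<n\beta^{q-1}\le0.25$ and $27\log n\le q-1=O(\log n)$. For $i\neq j$, Hoeffding's inequality gives
$$\mathbb P\{H_{ij}\le(q-1)/4\}\le e^{-(q-1)/8}\le n^{-27/8}.$$
Outside this event $\rho^{H_{ij}}\le n^{-1/2}$, because $\rho\le\beta^2$.

Given $X_i$, the variables $\rho^{H_{ij}}$, $j\ne i$, are iid with mean $\beta^{q-1}$. The $W_{ij}$ are iid with mean $0.1\beta^{q-1}$ or $0.9\beta^{q-1}$. Truncate both at $n^{-1/2}$, which changes each mean by at most $n^{-27/8}$. By Bernstein's inequality, a deviation of fixed size in either truncated sum has probability at most $2e^{-c\sqrt n}$. By Borel–Cantelli, a.s. for all large $n$ and all $i$,
$$\tfrac1{50}\le D_i-1\le\tfrac14,\qquad\sum_j\rho^{H_{ij}}\le2.$$
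Thus $A$ has absolute row and column sums at most $1/2$, and $A_{ii}\ge1/51$. This gives (C4), (C7) with $c_K=1/2$, and $n/51^2\le\tau\le n/4$.

Since $\|P_m-K\|_F=\|\Pi_mA\|_F\le1/2$ and $\|K\|_F\ge\sqrt n/2$, we have $\eta_n\ge(\sqrt n-1)^2/4$. This gives (C6) and (C8).

Within distance $1/q$ of $x_{ij}$, each kernel factor with $l\ge2$ is at most $1+C/q$ times its value at $x_{ij}$, which is $1$ or $\rho$. Hence $W'_{ij}\le Cq\rho^{H_{ij}}$ and $\kappa_n=O(\log n)$. As $B_n$ is bounded, (C8′) holds. Lemmas 1 and 2 now give $\delta_n=o_p(1)$ and $\|\hat A-A\|=o_p(1)$, so $\|\hat A\|_F^2=\tau+o_p(n)$.

*Step 2: the estimated smoother connects the two groups.* Let $\bar S$ be the mean of the $S_i$ and put $\hat a=\{(1-\bar S)/\bar S\}^{1/2}$, so that $\hat a\to3$ in probability. The numbers $\hat\lambda_1^{-1/2}\hat\zeta_{i1}$ have sample mean $0$ and mean square $1$. By Cauchy–Schwarz, their mean over $\{S_i=1\}$ is at most $\hat a$, and their mean over $\{S_i=0\}$ is at least $-1/\hat a$. So some $i,j$ with $S_i=1$ and $S_j=0$ satisfy
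$$h-2\delta_n\le\hat\xi_{i1}-\hat\xi_{j1}\le g(\hat a),\qquad g(x)=\Phi(x)-\Phi(-1/x).$$
Now $g(3)=h$, $g'(3)>0$, and $\mathbb P(\hat a<3)\to1/2$ by the central limit theorem. Whenever $g(\hat a)<h$ and $\delta_n$ is small, we have $\hat W_{ij}>0$, and so $(\hat AS)_i\ge\hat K_{ij}>0$. The event $\mathcal E_n=\{\hat AS\ne0\}$ therefore satisfies $\liminf\mathbb P(\mathcal E_n)\ge1/2$.

Let $\Pi_0$ be the projection onto $\hat AS$, which depends only on the curves. For fixed $n$, the projection onto $\hat A(S+tV_1)$ tends to $\Pi_0$ on $\mathcal E_n$ as $t\downarrow0$. Choose the constant $t_n>0$ so that
$$\mathbb P\big(\mathcal E_n\cap\{\|\hat\Pi_1-\Pi_0\|>1/n\}\big)\le1/n.$$
Because $AS=0$, the true projection $\Pi_1$ is onto $AV_1$, whatever $t_n$ is. All four residualized regressors are nonzero wpa1, so the estimators are well defined.

*Step 3: the weights.* Let $B$ be a matrix that depends only on the curves, with $\|B\|=O_p(1)$. For distinct $x,y\in\{V_1,V_2,\varepsilon\}$, Chebyshev's inequality gives $x^TBy=O_p(\sqrt n)$ and $x^TBx=\operatorname{tr}B+O_p(\sqrt n)$.

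Consequently $\Pi_mAY=AV_m+O_p(1)$ in norm. Uniformly in $\omega=(w,1-w)$,
$$P(\omega)Y-\mu=K\varepsilon-wAV_2-(1-w)AV_1+O_p(1),$$
and hence
$$L_n(\omega)=\|K\|_F^2+\tau\{w^2+(1-w)^2\}+o_p(n).\tag{7}$$

Likewise $\hat\Pi_2\hat AY=\hat AV_2+O_p(1)$. On $\mathcal E_n$, however, $\hat\Pi_1\hat AY=O_p(1)$, because $\Pi_0$ has rank one and $Y\sim N(0,3I)$ is independent of the curves. So on $\mathcal E_n$ the residual vector is $\hat A(V_1+wV_2+\varepsilon)+O_p(1)$. Since $\operatorname{tr}\hat P_m=\operatorname{tr}\hat K+O_p(1)$, we obtain, uniformly in $w$,
$$\hat C_n(\omega)=\tau(2+w^2)+2\operatorname{tr}\hat K+o_p(n).$$

Thus $\tilde\omega_1=o_p(1)$ on $\mathcal E_n$. On that event, (7) gives $L_n(\tilde\omega)-\inf L_n=\tau/2+o_p(n)$. Also $\inf L_n\le9n/8+o_p(n)$, because $\|K\|_F^2\le n$. Since $\tau/2\ge n/5202$, the proposition follows. ∎
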